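# Sharp Error Estimates for the Central Path of Semilinear Obstacle Problems, and a Mesh-Independent Interior Point Bound for Regular Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The θ-relaxation of Osmani, Haddou and Bensalem replaces the complementarity condition of an obstacle problem by $y\xi\le t$, with $t=\alpha^2$. The largest relaxed state lies on the central path of the logarithmic barrier. We determine the error of this path for the operator $-\Delta+g$, with $g$ smooth and nondecreasing, when the obstacle is smooth and lies strictly below the boundary data.

For bounded loads the error can be of order $\sqrt t$, but the $L^1$ error averaged over constant shifts of the load is $O(t\log(1/t))$. For a Lipschitz load that is negative on the contact set, the maximum error is $O(t^{2/3})$ whatever the free boundary, and the exponent is sharp. If moreover the load is smooth and the free boundary is nonempty and regular, the order is exactly $t\log(1/t)$.

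In this last case we also bound the relative speed of the path, uniformly over all fine finite difference grids. Hence a standard feasible long-step primal-dual method reaches the duality measure $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of the mesh size $h$. For uniformly bounded loads that may depend on $h$, the same method can need at least $c\,(h\log(1/h))^{-1/2}$ iterations.

## 1. INTRODUCTION

This paper measures the error made when the complementarity condition of an obstacle problem is relaxed, and the work needed to remove that error.

In their study of optimal control problems, Osmani, Haddou and Bensalem [1] replace the condition $y\xi=0$ between the state and its multiplier by
$$\frac{y}{y+\alpha}+\frac{\xi}{\xi+\alpha}\le1,\qquad\text{that is,}\qquad y\xi\le t:=\alpha^2 .$$
They study the limit $\alpha\to0$ without giving a rate, and they solve a finite difference version with an interior point code. For the three largest values of $\alpha$ in their first table, the mean of $y\xi$ is within four percent of $\alpha^2$. This points to the curve $y\xi=t$, the central path of interior point methods.

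In function space, the usual error bound for a central path is $O(\sqrt t)$; see [2] for state constraints. For recent work on barriers in this setting, see [3, 4]. Linear convergence of path-following methods is known for bounds on a control [5, 6]. We know of no such result for the obstacle problem.

For a discrete problem with $N$ unknowns, the general theory gives $O(\sqrt N\log(1/\varepsilon))$ iterations for short steps and $O(N\log(1/\varepsilon))$ for long steps [7]. For symmetric M-matrices, Vladu [8] lowered the factor to $N^{1/3}$, up to logarithms. The iteration counts of active set methods can grow under refinement [9]. Other algorithms have been designed to avoid such growth, for instance the proximal Galerkin method [10] and the multigrid barrier method [11].

We keep the ordinary barrier and a single grid, and we prove the following.

- For every bounded load, the $L^1$ error averaged over constant shifts of the load is $O(t\log(1/t))$, uniformly in the mesh (Theorem 3.1).
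- For a Lipschitz load that is negative on the contact set, the maximum error of the continuous path is $O(t^{2/3})$. A singular free boundary can attain this order (Theorem 4.1).
- If, in addition, the load is smooth and the free boundary is nonempty and regular, the continuous error is of exact order $t\log(1/t)$ (Theorem 5.1). Moreover $0\le t\,\partial_ty_t\le Cy_t$ on all fine grids (Theorem 5.2).
- Under these last assumptions, the factor depending on $N$ disappears from the long-step iteration bound (Theorem 6.1). No such bound holds uniformly over bounded loads (Theorem 7.1).

No strict complementarity of the discrete solutions is assumed. The iteration bounds concern the state problem with a given control, and not the nonconvex control problem.

Several tools are borrowed. Comparison proofs of maximum norm estimates for regularized free boundary problems appear in Nochetto [12], and the monotone structure of M-matrices is used in [8]. Lemma 3.2 is a form of Caffarelli's nondegeneracy argument [13], used for discrete problems in [14]. Section 4 adapts his estimate for the measure of the free boundary [15]. Lower bounds obtained by counting segments near a central path come from [16].

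Section 2 fixes the setting, and Section 3 treats bounded loads. Sections 4 and 5 treat arbitrary and regular free boundaries. Section 6 applies the estimates to the interior point method, and Section 7 gives the example with mesh dependence.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary. Smooth always means $C^\infty$.

We take the state problem of [1] for the operator $-\Delta$, with a smooth obstacle. In contrast with [1], the obstacle lies strictly below the boundary values. After subtracting the obstacle, the problem reads
$$-\Delta y+g(x,y)=f+\xi,\quad y\ge0,\quad \xi\ge0,\quad y\xi=0\ \text{ in }\Omega,\qquad y=b\ \text{ on }\partial\Omega. \tag{2.1}$$
Here $b$ is smooth and positive on $\mathbb R^n$. The function $g$ is smooth, with $g(x,0)=0$ and $g':=\partial_yg\ge0$, and we write $g(y)$ for $g(x,y)$. No growth condition is needed. The *load* $f$ is a bounded Borel function. It contains the control and the terms produced by the obstacle.

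We treat (2.1) and its discretizations together, with a parameter $0\le h\le h_0$.

- For $h>0$, let $\Omega_h=\Omega\cap h\mathbb Z^n$, and let $\partial\Omega_h$ be the set of the other nodes that have a neighbour in $\Omega_h$. Let $\Delta_h$ be the $(2n+1)$-point Laplacian and $\int u=h^n\sum_{\Omega_h}u$. A *state* is a grid function equal to $b$ on $\partial\Omega_h$.
- For $h=0$, let $\Omega_0=\Omega$ and $\Delta_0=\Delta$. A *state* is a function in $H^2(\Omega)\cap L^\infty(\Omega)$ with trace $b$. Pointwise relations hold almost everywhere.

Set
$$\xi[y]=-\Delta_hy+g(y)-f .$$
Let $\bar y_h$ be the unique state with $\bar y_h\ge0$, $\xi[\bar y_h]\ge0$ and $\bar y_h\,\xi[\bar y_h]=0$. The continuous solution $\bar y:=\bar y_0$ belongs to $W^{2,q}(\Omega)$ for all finite $q$. Its contact set $\Lambda=\{\bar y=0\}$ is a compact subset of $\Omega$. Classical elliptic theory is used as in [17, 18].

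The maximum principle will be used in the form
$$w\le0\text{ on }\partial\Omega_h,\quad -\Delta_hw\le0\text{ on }\{w>0\}\quad\Longrightarrow\quad w\le0. \tag{2.2}$$
It also holds on balls. For $h=0$ it applies to $w\in H^2(\Omega)$ and to $w\in H^2_{\rm loc}(\Omega)\cap C(\bar\Omega)$. Since $g$ is nondecreasing,
$$-\Delta_h(y-\tilde y)\le\xi[y]-\xi[\tilde y]\qquad\text{on }\{y\ge\tilde y\}. \tag{2.3}$$
We fix $Q(x)=C-|x|^2/(2n)$, with $C$ so large that $Q\ge1$ near $\bar\Omega$. Then $-\Delta_hQ=1$ for all $h$.

The parameter $t$ stays below a fixed number $T$. The positive constants $c,C,h_0$ depend on $\Omega$, $b$, $g$, $T$, on a bound for $|f|$, and on the parameters $\beta,\gamma,\sigma$ introduced later. Under assumptions $(\mathcal H_1)$ or $(\mathcal H_2)$ below, they may also depend on $f$ and $\bar y$. They never depend on $h$, on $t$, or on the relaxed state considered.

## 3. THE RELAXED PROBLEM AND ITS CENTRAL PATH

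The set of relaxed states is
$$\mathcal D_t=\{y\text{ a state}\ :\ y\ge0,\ \ \xi[y]\ge0,\ \ y\,\xi[y]\le t\}.$$
The additional bound on $\|\xi\|_{L^2}$ imposed in [1] only makes this set smaller.

### 3.1. Existence and comparison

**Lemma 3.1.** *Let $0<t\le T$.*

1. *A state with $y\ge0$ and $y\,\xi[y]\ge t$ satisfies $y\ge c_0t$.*
2. *There is exactly one positive state $y_t$ with $y_t\,\xi[y_t]=t$, and $y_t\le C$.*
3. *Every $y\in\mathcal D_t$ satisfies*
$$\bar y_h\le y\le y_t\le\bar y_h+\sqrt t\,Q. \tag{3.1}$$

**Proof.** Choose $c_0$ so small that $c_0T\le b$ near $\partial\Omega$ and $g(x,c_0T)+|f|\le1/c_0$ in $\Omega$. For $y$ as in (1), we have $\xi[y]\ge1/c_0$ on $\{y<c_0t\}$, so $\Delta_hy\le0$ there. Then (2.2) gives (1).

For existence, solve $\xi[y]=t/\max(y,c_0t)$, with $g$ continued by constants outside an interval $[0,k]$. This equation is monotone and has a bounded nonlinearity. By (2.2), its solution satisfies $c_0t\le y\le C$, with $C$ independent of $k$. For $k\ge C$, both truncations are inactive.

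The three inequalities in (3.1) follow from (2.2), (2.3) and these observations:

- on $\{\bar y_h>y\}$ we have $\xi[\bar y_h]=0\le\xi[y]$;
- on $\{y>y_t\}$ we have $\xi[y]\le t/y\le\xi[y_t]$;
- on $\{y_t>\bar y_h+\sqrt t\,Q\}$ we have $\xi[y_t]\le\sqrt t$.

The middle inequality also gives uniqueness. ∎

The curve $t\mapsto y_t$ is the *central path*. By (3.1), it is nondecreasing, and $y_t-\bar y_h$ is the largest error that the relaxation allows.

**Remark 3.1.** The order $\sqrt t$ is attained. Let $h=0$ and $g=0$, and suppose that $\bar y$ and $\xi[\bar y]$ vanish on a ball. With $E=\|y_t-\bar y\|_\infty$, we have $-\Delta y_t\ge t/E$ on that ball. Hence $E\ge ct/E$.

**Lemma 3.2.** *Let $y\in\mathcal D_t$, with $y$ continuous if $h=0$. Let $x_0\in\Omega_h$, and suppose that $f\le-a<0$ on $\bar B_{r+h}(x_0)\subset\Omega$. If $y\le ar^2/(4n)$ on this ball, then $y(x_0)\le2t/a$.*

**Proof.** Let $w=y-2t/a-a|x-x_0|^2/(4n)$. It is nonpositive on the boundary of $B_r(x_0)$, discrete or continuous. Where $w>0$, we have $\xi[y]\le a/2$, so
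$$\Delta_hy=g(y)-f-\xi[y]\ge a/2 .$$
Thus $-\Delta_hw\le0$ there, and (2.2) gives $w(x_0)\le0$. ∎

### 3.2. The error for almost every load

A superscript $s$ indicates that the load is $f+s$, with $s\in\mathbb R$.

**Theorem 3.1.** *For every bounded load, $0\le h\le h_0$ and $0<t\le1/2$,*
$$\int_{-1}^1\|y^s_t-\bar y^s_h\|_{L^1}\,ds=\int_0^t\Big(\int\log\frac{y_\tau^{s=1}}{y_\tau^{s=-1}}\Big)d\tau\le C\,t\log\frac1t. \tag{3.2}$$
*For $h=0$ and almost every $s\in\mathbb R$, we have $\|y_t^s-\bar y^s\|_{L^1}=O(t\log^{2+\eta}(1/t))$ for every $\eta>0$.*

**Proof.** By the implicit function theorem, $y=y_t^s$ is continuously differentiable in $(t,s)$ for $t>0$. For $h=0$, we apply that theorem in $W^{2,q}$ with $q>n$.

Let $L=-\Delta_h+g'(y)+t/y^2$, with zero boundary values. Then $L\,\partial_ty=1/y$ and $L\,\partial_sy=1$. Since $L$ is symmetric,
$$\partial_t\int y=\int(L\,\partial_sy)\,\partial_ty=\int\frac{\partial_sy}{y}=\partial_s\int\log y .$$
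Integrate over $s\in[-1,1]$ and over $[t',t]$, then let $t'\to0$ using (3.1). This gives the identity in (3.2). The bound follows from $c_0\tau\le y_\tau^s\le C$.

Let $t_k=2^{-k}$. By (3.2), the series $\sum_kk^{-2-\eta}t_k^{-1}\|y^s_{t_k}-\bar y^s\|_{L^1}$ is integrable in $s$ on every bounded interval. It is therefore finite for almost every $s$. Monotonicity in $t$ gives the last claim. ∎

**Corollary 3.1.** *Let $z_d,v_d$ be bounded, and let $U_{ad}$ be any nonempty uniformly bounded set of controls. Let the load be $f+v+s$, with $s$ uniformly distributed in $[-1,1]$. Consider the minimization, over $v\in U_{ad}$, of the expectation of*
$$J(y,v)=\tfrac12\int(y-z_d)^2+\tfrac\nu2\int(v-v_d)^2 .$$
*For $\alpha^2\le1/2$, relaxing the complementarity condition to $y\xi\le\alpha^2$ changes the infimum by at most $C\alpha^2\log(1/\alpha)$. The constant depends also on the bounds for $z_d$ and $U_{ad}$, but not on $h$.*

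**Proof.** On uniformly bounded states, $J$ is Lipschitz in $y$ for the $L^1$ norm. Apply (3.1) and (3.2) for each $v$. ∎

## 4. ARBITRARY FREE BOUNDARIES

In this section $h=0$ and the load is fixed. We assume:
$$f\text{ is Lipschitz on }\bar\Omega,\qquad f<0\text{ on }\Lambda. \tag{$\mathcal H_1$}$$
Nothing is assumed about the shape of $\Lambda$.

**Theorem 4.1.** *Under $(\mathcal H_1)$, every $y\in\mathcal D_t$ satisfies $0\le y-\bar y\le C\,t^{2/3}$. The exponent cannot be improved, even for polynomial data on a ball.*

**Proof.** By (3.1), it suffices to treat $y=y_t$ for small $t$. Choose $a,\delta_*>0$ such that $\{\bar y\le\delta_*\}$ is compact in $\Omega$ and $f\le-a$ on it. This set contains $\{y\le\delta_*\}$.

Lemma 3.1 gives $|\Delta y|\le C$, so $y$ is bounded in $C^1(\bar\Omega)$. Let $0<\delta\le\delta_*$. Since $y\ge0$, the Harnack inequality and the gradient estimate on balls of radius $c\sqrt\delta$ give
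$$|\nabla y|\le C\sqrt\delta\qquad\text{on }\{y\le\delta\}. \tag{4.1}$$

Set
$$E_\delta=\{2t/a\le y\le\delta\},\qquad\phi(r)=\sqrt{\delta+r^2},\qquad P=\sum_i\phi(\partial_iy).$$
As $f$ is Lipschitz, $y\in W^{3,q}_{\rm loc}$ for all finite $q$, and
$$\Delta\partial_iy=\big(g'(y)+t/y^2\big)\,\partial_iy+(\partial_{x_i}g)(x,y)-\partial_if .$$
The function $\phi'(r)$ has the sign of $r$, and $|\phi'|\le1$. Therefore
$$\Delta P\ge\sum_i\phi''(\partial_iy)\,(\partial_{ii}y)^2-C .$$
On $E_\delta$ we have $\Delta y\ge a/2$, and (4.1) gives $\phi''(\partial_iy)\ge c\delta^{-1/2}$. Hence
$$\Delta P\ge c_1\delta^{-1/2}\mathbf 1_{E_\delta}-C .$$
The function $P$ is uniformly bounded. For a large constant $C'$, the function $\Phi_\delta=c_1^{-1}\sqrt\delta\,(C'Q-P)$ thus satisfies
$$0\le\Phi_\delta\le C\sqrt\delta,\qquad-\Delta\Phi_\delta\ge\mathbf 1_{E_\delta}. \tag{4.2}$$

Now let $\delta_j=2^jt^{2/3}$, and let $m$ be the largest index with $\delta_m\le\delta_*$. For small $t$, we have $\delta_0\ge2t/a$. Put
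$$W=\delta_0+2t\sum_{j=1}^m\frac{\Phi_{\delta_j}}{\delta_j}+\frac{2t}{\delta_*}\,Q .$$
On $\{y>\bar y+W\}$ we have $y>\delta_0$, so (4.2) gives $\xi[y]=t/y\le-\Delta W$. By (2.2) and (2.3),
$$y-\bar y\le W\le\delta_0+Ct\,\delta_0^{-1/2}+Ct\le Ct^{2/3}.$$

For sharpness, take $\Omega=B_2(0)$, $g=0$, $b=9$ and $f=-\Delta\big[(|x|^2-1)^2\big]$. Then $\bar y=(|x|^2-1)^2$ and $\xi[\bar y]=0$. The contact set is the unit sphere, where $f=-8$.

Let $E=\|y_t-\bar y\|_\infty$. We have $y_t\le2E$ on a shell of thickness $c\sqrt E$ around the sphere. Testing $-\Delta(y_t-\bar y)=t/y_t$ with $4-|x|^2$ gives
$$CE\ge2n\int(y_t-\bar y)=\int(4-|x|^2)\,\frac t{y_t}\ge\frac{c\,t}{\sqrt E}.$$
Hence $E\ge ct^{2/3}$. ∎

## 5. REGULAR FREE BOUNDARIES

### 5.1. Regularity assumption

We return to $0\le h\le h_0$ and assume:
$$\begin{gathered}f\text{ is smooth on }\bar\Omega,\qquad f<0\text{ on }\Lambda,\\ \Lambda\text{ is the closure of a (possibly empty) open set with smooth boundary }\Gamma.\end{gathered}\tag{$\mathcal H_2$}$$
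This assumption concerns only the continuous problem.

**Remark 5.1.** Given the first line of $(\mathcal H_2)$, the second says that all free boundary points are regular [13, 19]. For $g=0$, $f\equiv-1$ and $n\le4$, it holds with the boundary data $b+s$ for almost every $s>0$. This is due to Monneau [20] for $n=2$, and to Figalli, Ros-Oton and Serra [21] for $n=3,4$.

Fix $a>0$ with $f\le-a$ on $\Lambda$, and let $O=\Omega\setminus\Lambda$. By Schauder theory, $\bar y$ is smooth on $\bar O$. On $\Gamma$, the function $\bar y$ and its gradient vanish, and its second normal derivative equals $-f>0$. We extend $\bar y$ smoothly across $\partial\Omega$.

Let $\rho$ solve $-\Delta\rho=1$ in $O$, with $\rho=0$ on $\Gamma$ and $\rho=1$ on $\partial\Omega$. By Hopf's lemma, $\nabla\rho\ne0$ on $\Gamma$. Extend $\rho$ smoothly to $\mathbb R^n$, so that it is negative in the interior of $\Lambda$ and positive outside $\Lambda$. Multiply it by a small constant to make it 1-Lipschitz. Then
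$$c\,(\rho^+)^2\le\bar y\le C\,(\rho^+)^2\qquad\text{in }\Omega. \tag{5.1}$$

Let $G(x)=\frac1{2h^2}\sum_{x'}(\rho(x')-\rho(x))^2$, where $x'$ runs over the $2n$ neighbours of $x$. For $h=0$, let $G=|\nabla\rho|^2$. If $h_0$ is small, there is $\rho_*>0$ such that, in $\Omega_h$,
$$G\le n,\qquad G\ge c\ \text{ on }\{|\rho|\le\rho_*\},\qquad-\Delta_h\rho\ge c\ \text{ on }\{\rho\ge-\rho_*\}. \tag{5.2}$$

The relevant length and weight are
$$\ell=\max(\sqrt t,h),\qquad\omega=\frac{\ell^2}{(\ell+\rho^+)^2}+h .$$
Insert the continuous solution into the scheme. The residual $\xi[\bar y]$ is $O(h)$ where $\rho>h$, is bounded where $|\rho|\le h$, and equals $-f$ where $\rho<-h$. Therefore
$$\begin{gathered}|\xi[\bar y]|\le C\omega\ \text{ on }\{\rho\ge-\ell\},\qquad\xi[\bar y]\ge a\ \text{ on }\{\rho<-\ell\},\\ |\bar y-b|\le Ch\rho\ \text{ on }\partial\Omega_h.\end{gathered} \tag{5.3}$$

### 5.2. A comparison function

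**Lemma 5.1.** *Let $K,M\ge1$ and $(K+M+1)\ell\le\rho_*$. There is a function $\Theta\in C^{1,1}(\mathbb R^n)$ such that*
$$\ell^2+h\rho^+\le\Theta\le C_{K,M}\big[\ell^2\log(e+\rho^+/\ell)+h\rho^+\big], \tag{5.4}$$
$$-\Delta_h\Theta\ge c_K\,\omega\ \text{ on }\Omega_h\cap\{\rho\ge-K\ell\},\qquad-\Delta_h\Theta\ge-\frac{2n}M\ \text{ on }\Omega_h. \tag{5.5}$$
*The constant $c_K>0$ does not depend on $M$.*

**Proof.** Define $p\in C^{1,1}(\mathbb R)$ as follows:

- $p(r)=\ell^2$ for $r\le-(K+M+1)\ell$;
- $p'$ is affine on $[-(K+M+1)\ell,\,-(K+1)\ell]$;
- $p'(r)=h+\dfrac{\ell^2}{r+(K+2)\ell}$ for $r\ge-(K+1)\ell$.

Then $p'\ge0$ and $p''\le2/M$. Put $\Theta=p(\rho)$. Integrating $p'$ gives (5.4).

By Taylor's formula,
$$-\Delta_h\Theta=p'(\rho)\,(-\Delta_h\rho)-G\,\overline{p''},$$
where $\overline{p''}$ is a weighted mean of $p''$ over $[\rho-h,\rho+h]$. For $h=0$, this is the chain rule. The first term is nonnegative by (5.2), which proves the second inequality in (5.5).

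If $\rho\ge-K\ell$, the interval $[\rho-h,\rho+h]$ lies in the third region. Hence
$$-\Delta_h\Theta\ge c\Big(h+\frac{\ell^2}{\rho+(K+2)\ell}\Big)+\frac{G\,\ell^2}{(\rho+(K+3)\ell)^2}.$$
Where $\rho\le\rho_*$, we use $G\ge c$. Where $\rho>\rho_*$, the first term alone is at least $c_K\omega$. ∎

### 5.3. The error estimate

**Theorem 5.1.** *Assume $(\mathcal H_2)$. For $0\le h\le h_0$ and $0<t\le T$, every $y\in\mathcal D_t$ satisfies*
$$|y-\bar y|\le C\big[\ell^2\log(e+\rho^+/\ell)+h\rho^+\big]\le C\ell\,(\ell+\rho^+). \tag{5.6}$$
*If $h=0$ and $\Lambda\ne\emptyset$, then for small $t$*
$$c\,t\log\frac1t\le\|y_t-\bar y\|_{L^1}\le|\Omega|\,\|y_t-\bar y\|_\infty\le C\,t\log\frac1t. \tag{5.7}$$

**Proof.** The relaxed states are uniformly bounded, so we may assume that $\ell$ is small. Take $\Theta$ with $K=1$. We choose a constant $S\ge1$ first, and $M$ afterwards.

*Upper bound.* Let $w=y-\bar y-S\Theta$. By (5.3) and (5.4), $w\le0$ on $\partial\Omega_h$ if $S$ is large. On $\{w>0\}$ we have $y\ge\bar y+S\ell^2$. So (5.1) gives
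$$\xi[y]\le\ell^2/y\le\min(1/S,\,C\omega),$$
with $C$ independent of $S$. By (2.3), (5.3) and (5.5), on $\{w>0\}$,
$$-\Delta_hw\le\begin{cases}(C-Sc_K)\,\omega&\text{if }\rho\ge-\ell,\\[2pt] 1/S-a+2nS/M&\text{if }\rho<-\ell.\end{cases}$$
Both bounds are nonpositive if $S\ge\max(C/c_K,\,2/a)$ and $M\ge4nS/a$. Hence $w\le0$.

*Lower bound.* Let $w=\bar y-y-S\Theta$. Again $w\le0$ on $\partial\Omega_h$. On $\{w>0\}$ we have $\bar y>0$, so $\rho>0$. There
$$-\Delta_hw\le\xi[\bar y]-Sc_K\,\omega\le0 .$$
Hence $w\le0$. This proves (5.6) and the last inequality in (5.7).

*Exact order.* Let $h=0$ and $u=y_t-\bar y\ge0$. Let $m$ bound $g'$ on the range of the relaxed states. By (5.1) and (5.6),
$$-\Delta u+mu\ge\frac t{y_t}\ge\frac{c\,t}{t+\rho^2}\qquad\text{in }O.$$
Let $\varphi$ solve $-\Delta\varphi+m\varphi=1$ in $O$, with $\varphi=0$ on $\partial O$. Hopf's lemma gives $\varphi\ge c\rho$ near $\Gamma$. Since $u\ge0$ on $\partial O$, Green's formula and the coarea formula yield, for some fixed $r_0>0$,
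$$\int_Ou\ge\int_O\varphi\,(-\Delta u+mu)\ge c\,t\int_0^{r_0}\frac{r\,dr}{t+r^2}\ge c\,t\log\frac1t .\qquad∎$$

### 5.4. The relative speed of the path

Let $0<\beta\le1$. Consider $y\in\mathcal D_t$, with $\xi=\xi[y]$, such that
$$\beta t\le y\xi\le t. \tag{5.8}$$
By Lemma 3.1, $y\ge ct$ and $\xi\le C$. In particular, $y$ is continuous if $h=0$. Define $z$ by
$$L_yz:=-\Delta_hz+g'(y)z+\frac\xi y\,z=\xi\ \text{ in }\Omega_h,\qquad z=0\ \text{ on }\partial\Omega_h. \tag{5.9}$$
Then $z\ge0$, and
$$-\Delta_hz\le\xi\,(1-z/y). \tag{5.10}$$
On the central path, $z=t\,\partial_ty_t$. We call $\kappa(y)=\sup z/y$ the *relative speed*.

**Lemma 5.2.** *For every bounded load, (5.8) implies $z\le\sqrt t\,Q$ and $\kappa(y)\le C/\sqrt t$.*

**Proof.** Consider the set $\{z>\sqrt t\,Q\}$. There the right side of (5.10) is nonpositive if $y\le\sqrt t$, and at most $\xi\le\sqrt t$ otherwise. So (2.2) gives the first bound. The second follows from $y\ge ct$. ∎

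**Theorem 5.2.** *Assume $(\mathcal H_2)$. For $0\le h\le h_0$ and $0<t\le T$, every $y\in\mathcal D_t$ satisfying (5.8) has $\kappa(y)\le C$. In particular,*
$$0\le t\,\partial_ty_t\le C\,y_t .$$

**Proof.** If $t$ is bounded away from zero, Lemma 5.2 applies. After decreasing $h_0$, we may therefore assume that $\ell$ is small.

*Step 1: two consequences of Theorem 5.1.* By (5.6), $y\le C\ell^2$ on $\Lambda$. If $\rho(x_0)<-K\ell$, then $\bar B_{K\ell}(x_0)\subset\Lambda$. For a large fixed $K$, Lemma 3.2 applies with $r=(K-1)\ell$. With (5.8), it gives
$$y\le2t/a,\qquad\xi\ge a\beta/2\qquad\text{on }\{\rho<-K\ell\}. \tag{5.11}$$

Next, (5.1) and (5.6) give $y\ge c(\ell+\rho)^2$ wherever $\rho/\ell$ exceeds a fixed constant. At the other points, $\ell+\rho^+\le C\ell$. Since $\sqrt t\le\ell$, we obtain
$$\max(y,\ \ell\sqrt t)\ge c\,\frac{\sqrt t}\ell\,(\ell+\rho^+)^2\qquad\text{in }\Omega_h. \tag{5.12}$$

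*Step 2: a majorant of $z$.* Take $\Theta$ with this $K$ and with $M=1$. For constants $S,S'\ge1$, set
$$Z=S\,\frac{\sqrt t}\ell\,(\Theta+S'\ell^2).$$
Note that $Z\ge SS'\ell\sqrt t\ge SS't$. We show that $-\Delta_h(z-Z)\le0$ on $\{z>Z\}$.

Suppose first that $\rho\ge-K\ell$. The right side of (5.10) is nonpositive if $y\le\ell\sqrt t$. Otherwise it is at most $t/y$, which we estimate by (5.12). In both cases,
$$-\Delta_hz\le\frac{C\,\ell\sqrt t}{(\ell+\rho^+)^2}\le S\,\frac{\sqrt t}\ell\,c_K\,\omega\le-\Delta_hZ,$$
provided that $S$ is large. We fix such an $S$.

Suppose now that $\rho<-K\ell$. By (5.11), $z/y\ge aSS'/2$. For large $S'$, (5.10), (5.11) and (5.5) give
$$-\Delta_hz\le-\frac{a\beta}2\Big(\frac{aSS'}2-1\Big)\le-2nS\le-\Delta_hZ .$$

Thus $z\le Z$ by (2.2). With (5.4) and (5.12), this yields
$$z\le C\sqrt t\,(\ell+\rho^+)\le C\max(y,\ \ell\sqrt t). \tag{5.13}$$

*Step 3: the points where $y<\ell\sqrt t$.* If $h\le\sqrt t$, then $\ell\sqrt t=t\le Cy$, and the proof is complete.

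Let $h>\sqrt t$, so that $\ell=h$. Consider a node with $y<h\sqrt t$. By (5.12), it has $\rho^+\le Ch$. So (5.13) gives $z\le Ch\sqrt t$ at each of its neighbours. Equation (5.9) at this node then implies
$$\frac\xi y\,z\le\xi+\frac{C\sqrt t}h .$$
Since $y/\xi\le y^2/(\beta t)$, we conclude that
$$z\le y+\frac{C\,y^2}{h\sqrt t}\le Cy .\qquad∎$$

Step 3 covers the nodes at which the discrete state and multiplier are both arbitrarily small. This is why discrete strict complementarity is not needed.

## 6. THE INTERIOR POINT METHOD

### 6.1. Description of the method

The *duality measure* $\mu(y)$ is the mean of $y\,\xi[y]$ over $\Omega_h$. Fix $\gamma,\sigma\in(0,1)$. We use the symmetric wide neighbourhood of [22]:
$$\mathcal N_\gamma=\{y\text{ a state}\ :\ y\ge0,\ \ \xi[y]\ge0,\ \ \gamma\mu(y)\le y\,\xi[y]\le\mu(y)/\gamma\}.$$

Let $y\in\mathcal N_\gamma$, with $\xi=\xi[y]$ and $\mu=\mu(y)>0$. One iteration of the long-step primal-dual method [7, 22] is as follows.

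1. Solve the Newton system
$$\eta=-\Delta_hu+g'(y)u,\qquad\xi u+y\eta=\sigma\mu-y\xi,\qquad u=0\text{ on }\partial\Omega_h. \tag{6.1}$$
2. Find the largest interval $[0,\bar\lambda]\subset[0,1]$ on which $y+\lambda u\in\mathcal N_\gamma$.
3. Replace $y$ by a point $y+\lambda u$ that minimizes $\mu$ on this interval.

The method stops if $\mu=0$. The multiplier is always recomputed from the state equation. For linear $g$, this is the usual update $\xi+\lambda\eta$.

A starting point costs one linear solve. Indeed, the state with $-\Delta_hy=1+\sup|f|$ satisfies $c\le y\,\xi[y]\le C$. It therefore belongs to $\mathcal N_\gamma$ for some $\gamma$ independent of $h$.

### 6.2. Iteration bounds

**Theorem 6.1.** *Let $0\le h\le h_0$. Start from any point of $\mathcal N_\gamma$ with $0<\mu_0\le\gamma T$, and let $\mu_k$ be the duality measure after $k$ iterations.*

1. *For every bounded load, $\mu_k\le C/k$.*
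2. *Under $(\mathcal H_2)$, $\mu_k\le(1-c)^k\mu_0$.*

*The constants do not depend on $h$. Thus, under $(\mathcal H_2)$, the method reaches $\mu_k\le\varepsilon<\mu_0$ in at most $1+C\log(\mu_0/\varepsilon)$ iterations, on every fine grid and in function space.*

**Proof.** An iterate satisfies (5.8) with $t=\mu/\gamma$ and $\beta=\gamma^2$. Let $\kappa=\kappa(y)$. Eliminating $\eta$ from (6.1) gives
$$L_yu=\frac{\sigma\mu-y\xi}y,\qquad\text{so}\qquad|L_yu|\le\frac\xi\gamma .$$
By the maximum principle, $|u|\le z/\gamma$. Together with Lemma 5.2 and (6.1), this yields
$$|u|\le C\kappa y,\qquad u^2\le C\mu,\qquad|y\eta|\le C(1+\kappa)\mu,\qquad|u\eta|\le C(1+\kappa)^2\mu .$$

For $0\le\lambda\le1$, Taylor's formula gives $\xi[y+\lambda u]=\xi+\lambda\eta+O(\lambda^2u^2)$. The new product $\pi_\lambda=(y+\lambda u)\,\xi[y+\lambda u]$ therefore satisfies
$$\big|\pi_\lambda-(1-\lambda)y\xi-\lambda\sigma\mu\big|\le e_\lambda:=C\lambda^2(1+\kappa)^2\mu .$$
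Its mean $\mu(\lambda)$ satisfies $|\mu(\lambda)-(1-\lambda+\lambda\sigma)\mu|\le e_\lambda$. Since $y\in\mathcal N_\gamma$, it follows that
$$\min\big(\pi_\lambda-\gamma\mu(\lambda),\ \ \mu(\lambda)-\gamma\pi_\lambda\big)\ge\lambda\sigma(1-\gamma)\mu-2e_\lambda .$$

Let $\lambda_*=c\,(1+\kappa)^{-2}$, with $c$ small. For $0\le\lambda\le\lambda_*$, the last expression is nonnegative, and both $y+\lambda u$ and $\pi_\lambda$ are positive. Hence $\bar\lambda\ge\lambda_*$. Moreover,
$$\mu(\lambda_*)\le\big(1-\tfrac12(1-\sigma)\lambda_*\big)\mu. \tag{6.2}$$

For a bounded load, Lemma 5.2 gives $\lambda_*\ge c\mu$. Then (6.2) implies $1/\mu_{k+1}\ge1/\mu_k+c$, which proves (1). Under $(\mathcal H_2)$, Theorem 5.2 gives $\lambda_*\ge c$, which proves (2). ∎

By (3.1), each iterate is within $C\sqrt{\mu_k}$ of $\bar y_h$ in the maximum norm. Under $(\mathcal H_2)$, the states thus also converge at a geometric rate that is independent of the mesh.

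## 7. AN EXAMPLE WITH MESH DEPENDENCE

Under $(\mathcal H_2)$, the duality measure $h^3$ is reached in $O(\log(1/h))$ iterations. We show that a bound on the load alone does not give this, whatever directions and step lengths are used inside $\mathcal N_\gamma$.

**Theorem 7.1.** *Let $g=0$, $0\in\Omega$ and $\gamma\in(0,1)$. For all small $h>0$ there is a load $f_h$, with $|f_h|\le C$, that has the following property. Every polygonal line contained in $\mathcal N_\gamma$ that joins a state with $\mu\ge h$ to a state with $\mu\le h^3$ has at least*
$$c\,\big(h\log(1/h)\big)^{-1/2}$$
*segments.*

**Proof.** *The data.* Let $r=(h/\log(1/h))^{1/2}$, so that $h/r\to0$. Write $B_R$ for the open ball of radius $R$ about the origin.

Fix a smooth function $Y\ge0$ that equals $|x|^2$ near the origin, equals $b$ near $\partial\Omega$, and vanishes on a ball $D\Subset\Omega$. Fix a smooth function $\zeta\ge0$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set
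$$\bar y_h(x)=Y(x)\,\zeta(|x|/r),\qquad f_h=-\Delta_h\bar y_h-\mathbf 1_{B_r}.$$
The second derivatives of $Y\zeta(|\cdot|/r)$ are uniformly bounded, so $|f_h|\le C$. The function $\bar y_h$ is the discrete solution for this load, with multiplier $\mathbf 1_{B_r}$. Also $f_h\le-1$ on $B_r$.

*Two potential estimates.* Let $\mathcal G$ be the inverse of $-\Delta_h$ with zero boundary values. We claim that
$$(\mathcal G\mathbf 1_D)(0)\ge c,\qquad\mathcal G\mathbf 1_{B_r}\le Ch. \tag{7.1}$$

For the first bound, take a nonzero $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. Let $\varphi$ solve $-\Delta\varphi=\chi$ in $\Omega$ with zero boundary values, and extend it smoothly. Then $\varphi(0)>0$. Consistency and (2.2) give $\mathcal G\chi\ge\varphi-ChQ$.

For the second bound, let $q=r^2+x_1^2+x_2^2$. Let $\Psi=\log(C/q)$, with $C$ so large that $\Psi\ge0$ near $\bar\Omega$. We have $-\Delta\Psi=4r^2/q^2$ and $|D^4\Psi|\le C/q^2$. Hence
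$$-\Delta_h\Psi\ge\frac{4r^2-Ch^2}{q^2}\ge\frac1{4r^2}\,\mathbf 1_{B_r}.$$
So $\mathcal G\mathbf 1_{B_r}\le4r^2\Psi\le Cr^2\log(1/r)\le Ch$.

*The contact radius.* For $y\in\mathcal N_\gamma$ with $\mu=\mu(y)>0$, let $R(y)$ be the largest $R\in[0,r]$ such that $y\le2\mu/\gamma$ at all nodes of $B_R$. At these nodes, $\xi[y]\ge\gamma^2/2$. We prove three facts.

(a) *There is a constant $C_1$ such that $R(y)=0$ when $\mu=C_1^2h^2$.*

By (3.1), $y\le C\sqrt\mu$ on $D$, so $\xi[y]\ge c\sqrt\mu$ there. We also have $y-\bar y_h=\mathcal G(\xi[y]-\mathbf 1_{B_r})$. Thus (7.1) gives $y(0)\ge c\sqrt\mu-Ch$. For large $C_1$ this is at least $h$, which exceeds $2\mu/\gamma$ when $h$ is small.

(b) *We have $R(y)\ge r/2$ when $\mu=h^3$.*

By (3.1), $y\le Ch^{3/2}\le(r/4)^2/(4n)$ on $B_r$. Apply Lemma 3.2 at each node of $B_{r/2}$, with radius $r/4$, $a=1$ and $t=\mu/\gamma$.

(c) *If a segment $[y,y']$ lies in $\mathcal N_\gamma$ and $0<\mu\le C_1^2h^2$ along it, then $R(y')\le R(y)+Ch$.*

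Since $g=0$, the map $y\mapsto\xi[y]$ is affine. The midpoint of the segment belongs to $\mathcal N_\gamma$, so
$$y\,\xi[y']\le(y+y')\big(\xi[y]+\xi[y']\big)\le4C_1^2h^2/\gamma .$$
Hence $y\le Ch^2$ on $B_{R(y')}$. Lemma 3.2, with radius $C_2h$ for a large constant $C_2$, gives $y\le2\mu(y)/\gamma$ at all nodes with $|x|<R(y')-(C_2+1)h$.

*Conclusion.* On the polygonal line, take the last point with $\mu=C_1^2h^2$ and the first later point with $\mu=h^3$. Between these points, $h^3\le\mu\le C_1^2h^2$. By (a) and (b), the radius $R$ rises from $0$ to at least $r/2$. By (c), it rises by at most $Ch$ on each segment. So there are at least $cr/h$ segments. ∎

## 8. Conclusions

The error of the relaxation $y\xi\le\alpha^2$ is governed by the central path. For the continuous problem, its worst order is $\alpha$ for bounded loads and $\alpha^{4/3}$ under $(\mathcal H_1)$. Its exact order is $\alpha^2\log(1/\alpha)$ under $(\mathcal H_2)$, when contact occurs. The last rate also bounds the $L^1$ error for every bounded load, on average over constant shifts.

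Under $(\mathcal H_2)$, the relative speed of the path is bounded uniformly in the mesh. The long-step primal-dual method then converges linearly, at a rate that does not deteriorate under refinement. Theorem 7.1 shows that this rate must depend on more than the size of the load.

We have not determined the iteration count for a fixed singular free boundary. The corresponding question for the full optimality system of the control problem also remains open here, since that system has no maximum principle.

## References

[1] E. H. Osmani, M. Haddou, N. Bensalem, A new relaxation method for optimal control of semilinear elliptic variational inequalities obstacle problems, arXiv:2007.04602 (2020).

[2] A. Schiela, Barrier methods for optimal control problems with state constraints, SIAM J. Optim. 20 (2009) 1002–1031.

[3] P. Hansbo, M. G. Larson, A barrier-regularized symmetric Nitsche method for the Signorini problem, arXiv:2608.30470 (2026).

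[4] B. Azmi, A. De Marchi, Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints, arXiv:2609.13813 (2026).

[5] M. Weiser, Interior point methods in function space, SIAM J. Control Optim. 44 (2005) 1766–1786.

[6] M. Ulbrich, S. Ulbrich, Primal-dual interior-point methods for PDE-constrained optimization, Math. Program. 117 (2009) 435–485.

[7] S. J. Wright, Primal-Dual Interior-Point Methods, SIAM, 1997.

[8] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, Proc. 57th ACM Symposium on Theory of Computing (2025).

[9] I. P. A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622 (2026).

[10] B. Keith, T. M. Surowiec, Proximal Galerkin: a structure-preserving finite element method for pointwise bound constraints, Found. Comput. Math. (2024).

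[11] S. Loisel, Algorithm MGB to solve highly nonlinear elliptic PDEs in Õ(n) FLOPS, preprint (2023).

[12] R. H. Nochetto, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries, Numer. Math. 54 (1988) 243–255.

[13] L. A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Math. 139 (1977) 155–184.

[14] F. Brezzi, L. A. Caffarelli, Convergence of the discrete free boundaries for finite element approximations, RAIRO Anal. Numér. 17 (1983) 385–395.

[15] L. A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets, Boll. Un. Mat. Ital. A 18 (1981) 109–113.

[16] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[17] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

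[18] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.

[19] D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 4 (1977) 373–391.

[20] R. Monneau, On the number of singularities for the obstacle problem in two dimensions, J. Geom. Anal. 13 (2003) 359–389.

[21] A. Figalli, X. Ros-Oton, J. Serra, Generic regularity of free boundaries for the obstacle problem, Publ. Math. Inst. Hautes Études Sci. 132 (2020) 181–292.

[22] M. Colombo, J. Gondzio, Further development of multiple centrality correctors for interior point methods, Comput. Optim. Appl. 41 (2008) 277–305.
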